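# Set-Driven and Conservative Learning of Automatic Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every learnable automatic class has a recursive learner which is set-driven and conservative. Jain, Luo and Stephan asked whether these two requirements restrict automatic learners. We show that set-drivenness does, whatever the memory bound. There is a class with an automatic iterative learner for which every set-driven learner needs exponential memory. Conservativeness restricts automatic iterative learners for every choice of the hypothesis space.

For automatic classes of finite languages we obtain a chain. Set-driven automatic learning is strictly weaker than conservative iterative automatic learning, which is strictly weaker than iterative automatic learning. With long-term memory, conservativeness is no restriction on such classes. For classes containing infinite languages, an automatic learner can be made conservative, using unrestricted memory, if it has hypothesis-size memory, is set-driven or is consistent, or if the class has countable closure. The remaining case is left open.

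*Key words:* Inductive Inference, Automatic Structures, Set-Driven Learning, Conservative Learning

## 1. Introduction

In Gold's model of inductive inference [7], a learner reads the members of an unknown language in an arbitrary order and has to converge to a description of it. Two of the oldest requirements on such a learner are the following.

- It is *set-driven* if its conjecture depends only on which words it has seen.
- It is *conservative* if it gives up a conjecture only when the data contradict it.

Jain, Luo and Stephan [10] studied this model for automatic classes, in which one finite automaton decides membership for all the languages. They proved that every learnable automatic class has a recursive learner which is consistent, conservative and set-driven. They also introduced automatic learners, whose update function is recognised by a finite automaton. They showed that consistency restricts these learners and raised the same question for conservativeness and set-drivenness [10, Section 4].

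The closest earlier results are in the same paper. Set-drivenness is restrictive when the memory is bounded by the hypothesis size [10, Remark 24]. Conservative iterative learning can fail for one-one class preserving hypothesis spaces [10, Theorem 31]. A class preserving automatic iterative learner can be made conservative if every datum is repeated infinitely often [10, Theorem 32]. Over a unary alphabet, neither requirement restricts learners with word-size memory [10, Theorem 20].

More is known for recursive learners. Iterative learners can be replaced by set-driven ones [14]. Every learner can be made *rearrangement-independent*, so that its conjecture depends only on the content and length of its input [6]. Conservativeness restricts iterative learners and learners with finitely many memory states [9, 15].

Section 3 deals with set-drivenness. Theorem 7 gives a class with a conservative iterative automatic learner but no set-driven, or even rearrangement-independent, automatic learner. The class uses $n2^n$ words of length $n$, and every rearrangement-independent learner needs $\Omega(2^n/n)$ bits for them. Theorem 8 shows that a set-driven automatic learner can be made iterative and conservative if the languages are finite or the memory is bounded by the hypothesis size. In these cases the inclusion known for recursive learners is reversed.

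Section 4 shows that conservativeness restricts automatic iterative learners, with no assumption on the hypothesis space or the length of the hypotheses (Theorem 10). Hence the repetitions in [10, Theorem 32] cannot be dispensed with.

Section 5 shows that long-term memory removes this restriction. Every automatic class learnt by an automatic learner with hypothesis-size memory has a conservative automatic learner (Theorem 12). Theorem 14 reaches the same conclusion for set-driven and consistent automatic learners, and for arbitrary automatic learners of classes which consist of finite languages or have countable closure. For finite languages, word-size memory is preserved (Theorem 15). We do not settle whether every automatic learner can be made conservative; see Open Problem 17.

## 2. Preliminaries

We use the notation of [10]. The *convolution* of a tuple of words writes them on parallel tracks, padding the shorter ones. A relation or function is *automatic* iff the convolutions of its tuples form a regular set. A class $\mathcal L=\{L_\alpha:\alpha\in I\}$ is *automatic* iff $I$ is regular and the relation $x\in L_\alpha$ is automatic. The symbol $\subset$ denotes proper inclusion.

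**Fact 1 (Khoussainov, Nerode [13]).** *A relation which is first-order definable from automatic relations is automatic, and an automaton for it can be computed. In particular, first-order sentences about automatic relations are decidable.*

A *datum* is a word or the pause symbol $\Box$. The set of words in a sequence $\sigma$ of data is $\mathrm{cnt}(\sigma)$, and $\mathrm{seq}(L)$ is the set of finite sequences with content in $L$. A *text* for $L$ is an infinite sequence $T$ with content $L$. Its first $t$ entries form $T[t]$.

**Definition 2.** A *hypothesis space* for $\mathcal L$ is an automatic family $\{H_\beta:\beta\in J\}\supseteq\mathcal L$. A *state* is a pair $(\beta,\mu)$ of a hypothesis $\beta\in J\cup\{?\}$ and a memory word $\mu$. A *learner* $\mathbf Q$ maps a state and a datum to a state. We write $\mathbf Q(\sigma)$ for the state reached on $\sigma$ from $(?,\varepsilon)$. The learner *learns* $\mathcal L$ iff, on every text for every $L\in\mathcal L$, its hypotheses converge to an index of $L$.

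A learner is *automatic* iff its update function is, and *iterative* iff its memory is always empty. It has *hypothesis-size memory* iff there is a constant $c$ with $|\mu|\le|\beta|+c$ in all reachable states. It has *word-size memory* iff $|\beta|$ and $|\mu|$ exceed the length of the longest word seen by at most a constant.

The automatic classes learnt by automatic learners form **AutoEx**. Requiring an iterative learner, hypothesis-size memory or word-size memory gives **AutoItEx**, **AutoIndexEx** and **AutoWordEx**, respectively.

**Definition 3.** Let $\mathbf Q$ be a learner for $\mathcal L$.

(a) $\mathbf Q$ is *set-driven* iff it has the same hypothesis on any two sequences of equal content.

(b) $\mathbf Q$ is *rearrangement-independent on* $\mathcal L$ iff, for each $L\in\mathcal L$, it has the same hypothesis on any two sequences in $\mathrm{seq}(L)$ of equal content and length.

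(c) $\mathbf Q$ is *conservative* iff the following holds for all $L\in\mathcal L$ and $\sigma\tau\in\mathrm{seq}(L)$. If its hypothesis on $\sigma$ is $\beta\in J$ and $\mathrm{cnt}(\sigma\tau)\subseteq H_\beta$, then its hypothesis on $\sigma\tau$ is $\beta$.

(d) $\mathbf Q$ is *consistent* iff $\mathrm{cnt}(\sigma)\subseteq H_\beta$ whenever $L\in\mathcal L$, $\sigma\in\mathrm{seq}(L)$ and $\beta\in J$ is its hypothesis on $\sigma$.

The prefixes **Sd** and **Conv** add requirements (a) and (c) to a criterion. The next fact follows from the pumping lemma; see [10, Proposition 15].

**Fact 4.** *For an automatic learner there is a constant $c$ such that, after $t\ge1$ data of length at most $n$, hypothesis and memory have length at most $n+ct$.*

**Fact 5 (Blum, Blum [2]).** *Suppose that $\mathbf Q$ learns $L$ and $\mathrm{cnt}(\sigma)\cup X=L$. Then there is a $\tau\in\mathrm{seq}(X)$ such that $\mathbf Q$ conjectures one fixed index of $L$ on all $\sigma\tau\tau'$ with $\tau'\in\mathrm{seq}(X)$.*

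This is the locking sequence lemma, applied to the texts for $X$ with the learner started in $\mathbf Q(\sigma)$. It follows that a set-driven learner of $L$ has a *locking set*: a finite $D\subseteq L$ such that the learner conjectures one fixed index of $L$ on all finite sets between $D$ and $L$.

**Remark 6.** An automatic learner can run a Turing machine in the background, one step per datum. The tapes, with marked head positions, are kept on separate tracks of its memory. One step of the machine is an automatic operation. So is copying a track or the current datum to another track. The machine can therefore

- read the current state of a simulated automatic learner, which we call taking a *snapshot*;
- start a second copy of that learner in a computed state and let it read the subsequent data;
- wait for the next datum in a specified member of a fixed automatic family and store it.

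The simulated learners keep reading data while the machine computes. Learners which archive data on work tapes were studied in [3].

## 3. Set-Driven Learning

The first result uses a class in which several words are equally good evidence for the correct language. A learner can always catch one of them, but which one depends on the order of the data. This idea goes back to a promise problem of Feldman, Muthukrishnan, Sidiropoulos, Stein and Svitkina [5], which separates streaming from unordered distributed computation.

**Theorem 7.** *There is an automatic class $\mathcal L$ of finite languages, using at most $n2^n$ words of each length $n$, such that*

*(a) $\mathcal L\in$ **ConvAutoItEx**;*

*(b) every learner of $\mathcal L$ which is rearrangement-independent on $\mathcal L$, recursive or not, reaches states of length $\Omega(2^n/n)$ on data of length $n$;*

*(c) no automatic learner of $\mathcal L$ is rearrangement-independent on $\mathcal L$. In particular, $\mathcal L\notin$ **SdAutoEx**.*

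**Proof.** Let $[w,i]$ denote the binary word $w$ with its $i$-th position marked. For $n\ge2$ and $p\in\{0,1\}^n$, the class contains
$$L_{p,1}=\{[w,i]:|w|=n,\ w_i=p_i\},\qquad L_{p,0}=L_{p,1}-\{[p,i]:1\le i\le n\}.$$
This class is automatic.

(a) Each datum $[w,i]$ reveals $p_i$. While some bit is unknown, the learner's hypothesis is a word in $\{0,1,*\}^*$ which records the known bits and denotes $\emptyset$. Once $p$ is known, the learner conjectures $L_{p,0}$. It changes permanently to $L_{p,1}$ on any datum of the form $[p,i]$, including the datum which revealed the last bit.

Let $i$ be the last position to be revealed. On a text for $L_{p,1}$, the word $[p,i]$ cannot have occurred before that moment, so the learner catches it. On a text for $L_{p,0}$ no such word occurs. The learner is automatic and iterative, and it abandons only hypotheses contradicted by the data.

(b) and (c). Let $\mathbf Q$ learn $\mathcal L$ and be rearrangement-independent on $\mathcal L$. Fix $n$. Let $F(A)$ be its hypothesis on sequences of length $\ell$ and content $A$, where $A$ is a subset of some $L_{p,1}$ with $|p|=n$. Consider texts which list a language and then pause forever. These show that $\ell\ge 2n2^n$ can be chosen so that $F(L_{p,e})$ is correct for all $p\in\{0,1\}^n$ and $e\in\{0,1\}$.

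Put $A_{p,j}=L_{p,0}\cup\{[p,i]:i\le j\}$. Since $F(A_{p,0})\ne F(A_{p,n})$, there is an $i(p)$ with
$$F(A_{p,i(p)-1})\ne F(A_{p,i(p)}).$$
Choose $i$ and $b$ such that $P=\{p:i(p)=i,\ p_i=b\}$ has at least $2^n/(2n)$ members.

Let $R,R'\subseteq P$ be distinct, say $p\in R-R'$. Let $\sigma,\sigma'$ be sequences of equal length, at most $2^n$, with contents $\{[r,i]:r\in R\}$ and $\{[r,i]:r\in R'\}$. Extend both to length $\ell$ by the same sequence of content $A_{p,i-1}$. Every $[r,i]$ with $r\in P-\{p\}$ lies in $L_{p,0}$. So the extensions have contents $A_{p,i}$ and $A_{p,i-1}$, and therefore $\mathbf Q(\sigma)\ne\mathbf Q(\sigma')$.

Using all subsets of $P$, padded with pauses, gives $2^{\mathrm{card}\,P}$ distinct states. This proves (b). Using the $n$-element subsets gives, for large $n$, at least $(2^n/(2n^2))^n$ distinct states after $n$ data. By Fact 4 an automatic learner has only $2^{O(n)}$ such states. This proves (c). ∎

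The next theorem shows that a set-driven learner can find out when it is safe to stop updating its memory.

**Theorem 8.** *Suppose that a set-driven automatic learner $\mathbf Q$ learns $\mathcal L$. If all members of $\mathcal L$ are finite, or if $\mathbf Q$ has hypothesis-size memory, then $\mathcal L\in$ **ConvAutoItEx**.*

**Proof.** Let $F(A)$ be the hypothesis of $\mathbf Q$ on content $A$. Call $x$ *redundant for* $A$ iff $F(A\cup\{x\}\cup D)=F(A\cup D)$ for all finite $D$. Redundancy passes to finite supersets of $A$. If $\mathbf Q(\sigma)=q$ and $A=\mathrm{cnt}(\sigma)$, set-drivenness gives two rules.

(I) If $\mathbf Q(\sigma')=q$, then all members of $\mathrm{cnt}(\sigma')$ are redundant for $A$.

(II) If $\mathbf Q(q,x)=\mathbf Q(q,z)$ and $z$ is redundant for a finite $G\supseteq A$, then $x$ is redundant for $G$.

The new learner $\mathbf P$ conjectures a fixed index of $\emptyset$ until the first word arrives. From that word on, it is either *searching* or *resting*, and it begins by searching.

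While searching, $\mathbf P$ passes every datum to $\mathbf Q$ and runs a background machine. The machine maintains a regular set $Z$, initially empty. In round $k$ it does the following.

1. It stores a new snapshot of $\mathbf Q$. Let $\beta$ be the hypothesis in this snapshot.
2. For each of the first $k$ finite sequences $\sigma'$ in a fixed enumeration, it adds $\mathrm{cnt}(\sigma')$ to $Z$ if $\mathbf Q(\sigma')$ is a stored snapshot.
3. If $\beta\ne\,?$, it tests whether some stored snapshot $q$ satisfies
$$\forall x\in H_\beta\ \exists z\in Z\ [\mathbf Q(q,x)=\mathbf Q(q,z)].$$
If so, it adds $H_\beta$ to $Z$. If moreover the current hypothesis of $\mathbf Q$ is $\beta$, then $\mathbf P$ starts resting with $\beta$.

The test is decidable by Fact 1. While resting with $\beta$, the learner ignores all data in $H_\beta\cup\{\Box\}$ and changes nothing. It passes any other datum to $\mathbf Q$ and resumes the search.

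The hypothesis of $\mathbf P$ is the convolution of all its stored information. It denotes $H_\beta$ while $\mathbf P$ rests with $\beta$, and $\emptyset$ otherwise. This is an automatic hypothesis space, and $\mathbf P$ is automatic, iterative and conservative.

Let $T$ be a text for $L\in\mathcal L$. The case $L=\emptyset$ is clear, so assume $L\ne\emptyset$. By (I) and (II), every member of $Z$ is redundant for the set of words passed to $\mathbf Q$ so far. Every ignored word lies in $Z$. Hence at time $t$ the simulated $\mathbf Q$ has the same hypotheses, on all continuations, as if it had read $T[t]$. In particular they converge to an index $\beta$ of $L$. If $\mathbf P$ rests forever, it therefore converges correctly.

Suppose that $\mathbf P$ never rests forever. Then the machine runs infinitely many rounds, and every member of $L$ enters $Z$. Let $q$ be a snapshot taken after a locking set for $L$ has occurred in $T$. The set $\{\mathbf Q(q,x):x\in L\}$ is finite: either $L$ is finite, or these states all have hypothesis $\beta$ and memory of length at most $|\beta|+c$. So the test succeeds in all late rounds. Then $\mathbf P$ starts resting with $\beta$ and is never woken, a contradiction. ∎

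Some assumption is needed in Theorem 8. The class in [10, Theorem 18(c)] is not in **AutoIndexEx**, but it has a set-driven automatic learner by [10, Theorem 20].

## 4. Conservative Iterative Learning

A conservative iterative learner ignores every member of its conjectured language. We construct a class in which it cannot verify that this is safe.

The proof needs two short sequences which lead to the same hypothesis and satisfy prescribed linear relations. The next proposition supplies them. Its proof combines a density increment, as in [8], with the inner product estimate of Chor and Goldreich [4]. All vectors are over the two-element field $\mathbb F_2$, and $e_1,\dots,e_t$ are the unit vectors of $\mathbb F_2^t$.

**Proposition 9.** *Let $C\ge1$ be an integer, $t=2^{4C}+4C+1$ and $m>4t$. Colour $\Omega=(\mathbb F_2^m\times\mathbb F_2^m)^t$ with at most $2^{Cm}$ colours. Then there are points $(g_l,z_l)_{l\le t}$ and $(g'_l,z'_l)_{l\le t}$ of the same colour, and indices $i\ne j$, such that for all $l$,*
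$$g_i\cdot(z_l+z'_l)=1\iff l\in\{i,j\}.$$

**Proof.** For $\gamma\in\mathbb F_2^t$, write $z_\gamma=\sum_l\gamma_lz_l$. A *cell* is a non-empty subset of $\Omega$ obtained by fixing $g_i$ for all $i$ in a set $U$, and $z_\gamma$ for all $\gamma$ in a subspace $V$. Its *rank* is $r=\mathrm{card}\,U+\dim V$. It contains a $2^{-rm}$ fraction of $\Omega$.

Let $S$ be a colour class of density at least $2^{-Cm}$. Choose a cell $E$ which maximises
$$2^{-rm/4}\cdot\frac{\mathrm{card}(S\cap E)}{\mathrm{card}\,E}.$$
Comparison with the cell $\Omega$ gives $r\le4C$. Draw two points independently and uniformly from $S\cap E$, marking the second by primes. Comparison with the subcells of rank $r+1$ gives
$$\Pr[g_i=v]\le2^{-3m/4},\qquad \Pr[z'_\gamma=v]\le2^{-3m/4}\tag{1}$$
for all $i\notin U$, $\gamma\notin V$ and $v\in\mathbb F_2^m$.

More than $2^{4C}$ indices lie outside $U$. Two of them, $i\ne j$, have equal coordinates in each vector of a basis of $V$. Thus $w=e_i+e_j$ is orthogonal to $V$. Let $Y\in\mathbb F_2^t$ have entries $Y_l=g_i\cdot(z_l+z'_l)$. Then
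$$\Pr[Y=w]=2^{-t}\sum_\gamma(-1)^{\gamma\cdot w}\ \mathbb E\big[(-1)^{g_i\cdot(z_\gamma+z'_\gamma)}\big].$$

For $\gamma\in V$ the summand is $1$. For $\gamma\notin V$, put $f(v)=\mathbb E[(-1)^{v\cdot z'_\gamma}]$. By independence, the summand has absolute value at most $\mathbb E|f(g_i)|$. The Cauchy–Schwarz inequality, Parseval's identity and (1) give
$$(\mathbb E|f(g_i)|)^2\le2^{-3m/4}\sum_vf(v)^2=2^{m/4}\sum_x\Pr[z'_\gamma=x]^2\le2^{-m/2}.$$
Hence $\Pr[Y=w]\ge2^{-t}-2^{-m/4}>0$. ∎

**Theorem 10.** *There is an automatic class $\mathcal L$ of finite languages such that*

*(a) $\mathcal L\in$ **AutoItEx**;*

*(b) $\mathcal L\notin$ **ConvAutoItEx**.*

**Proof.** There are three kinds of words, over disjoint alphabets:

- *pairs* $(a,b)$ with $a,b\in\mathbb F_2^n$ and $n\ge1$;
- *names* $\pi=(1^t0^{n-t},c,d,c',d')$ with $c,d,c',d'\in\mathbb F_2^n$ and $c\cdot d=1$;
- the single symbol $\star$.

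Pairs and names are written as convolutions. For a name $\pi$, write $a\sim c$ iff $a$ and $c$ agree outside the first $t$ positions. With $a,b$ ranging over $\mathbb F_2^n$, put
$$B_\pi=\{(a,b):c\cdot b=0\},\qquad X_\pi=\{(a,d):a\sim c\}\cup\{(a,d'):a\sim c'\}.$$
For each name $\pi$, the class contains
$$L_{\pi,0}=\{\pi,\star\}\cup B_\pi,\qquad L_{\pi,1}=L_{\pi,0}\cup\{(c,d)\},\qquad L_{\pi,2}=\{\pi\}\cup B_\pi\cup X_\pi.$$
A finite automaton can compute inner products over $\mathbb F_2$, so the class is automatic.

(a) The learner always records whether it has seen $\star$. Until a name arrives, its hypothesis denotes $\emptyset$ and also stores a vector $p$, initially zero, whose length is taken from the first pair. On a pair $(a,b)$, it replaces $p$ by $p+b$ if $a\cdot p=0$ and leaves $p$ unchanged otherwise. This automatic update is an analogue of Kaczmarz's projection method [11].

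When $\pi$ first arrives, the learner stores it and replaces $p$ by the bit $y=c\cdot p$. Afterwards it sets $y=1$ if $(c,d)$ arrives. Its hypothesis now denotes $L_{\pi,y}$ if $\star$ has been seen, and $L_{\pi,2}$ otherwise.

After $\pi$, the stored information changes at most twice. So the learner converges, and it is correct on $L_{\pi,2}$. In a text for $L_{\pi,0}$ or $L_{\pi,1}$, pairs from $B_\pi$ leave $c\cdot p$ unchanged, while $(c,d)$ makes it $1$. Thus $y$ records whether $(c,d)$ has occurred, and the learner is correct on these languages as well.

(b) Suppose that $\mathbf P$ is a conservative automatic iterative learner of $\mathcal L$, with hypotheses over the alphabet $\Gamma$. Put $C=\lceil2\log_2(\mathrm{card}\,\Gamma+2)\rceil$. Take $t$ from Proposition 9, let $m$ be large and put $n=t+m$.

For $\omega=(g_l,z_l)_{l\le t}\in\Omega$, let $\sigma_\omega$ list the $t2^t$ pairs
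$$(vg_l,\ e_lz_l),\qquad v\in\mathbb F_2^t,\ 1\le l\le t,$$
where juxtaposition is concatenation. By Fact 4, the hypothesis on $\sigma_\omega$ has length at most $2m$ when $m$ is large enough. So $\omega\mapsto\mathbf P(\sigma_\omega)$ is a colouring with at most $2^{Cm}$ colours. Take $\omega,\omega',i,j$ from Proposition 9.

Define $u\in\mathbb F_2^t$ by $u_l=g_i\cdot z'_l$, and put
$$c=ug_i,\qquad d=e_iz_i,\qquad c'=0^tg_j,\qquad d'=e_jz_j.$$
Then $c\cdot(e_lz'_l)=0$ for all $l$, while $c\cdot(e_lz_l)=1$ iff $l\in\{i,j\}$. In particular $c\cdot d=1$, so these vectors and $t$ form a name $\pi$. Moreover,
$$\mathrm{cnt}(\sigma_{\omega'})\subseteq B_\pi,\qquad X_\pi\subseteq\mathrm{cnt}(\sigma_\omega)\subseteq B_\pi\cup X_\pi.$$

Let $\rho$ list $\{\pi\}\cup B_\pi$ and then enough pauses that $\mathbf P$ conjectures $L_{\pi,2}$ on $\sigma_\omega\rho$. Since $(c,d)\in L_{\pi,2}$ and $\mathbf P$ is conservative and iterative, the datum $(c,d)$ does not change this state. The same state is reached on $\sigma_{\omega'}\rho$. Thus $\mathbf P$ has the same limiting behaviour on
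$$\sigma_{\omega'}\,\rho\,\star\,\Box^\infty\qquad\text{and}\qquad\sigma_{\omega'}\,\rho\,(c,d)\,\star\,\Box^\infty.$$
These are texts for $L_{\pi,0}$ and $L_{\pi,1}$, a contradiction. ∎

The lower bound uses automaticity only through Fact 4. It therefore also applies to non-recursive conservative iterative learners whose hypotheses have length linear in that of the longest word seen.

## 5. Conservative Learning with Long-Term Memory

A learner with long-term memory can withhold a conjecture while it tests it. Fix an automatic learner $\mathbf Q$ for $\mathcal L$.

A *checker* is a background machine as in Remark 6. It is started at some point of a text, with the current hypothesis $\beta\in J$ of $\mathbf Q$, and it may eventually accept. We require two properties on texts for members of $\mathcal L$.

- *Soundness:* if it accepts and all words after its start lie in $H_\beta$, then $H_\beta$ is the target language.
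- *Completeness:* if $H_\beta$ is the target language and $\mathbf Q$ keeps $\beta$ from the start of the checker on, then it accepts.

**Proposition 11.** *If $\mathbf Q$ has a sound and complete checker, then $\mathcal L\in$ **ConvAutoEx**.*

**Proof.** Simulate $\mathbf Q$ on all data. Conjecture $?$ and run the checker on the current hypothesis $\beta$, provided $\beta\ne\,?$. Restart it whenever $\mathbf Q$ changes its hypothesis or a word outside $H_\beta$ arrives. Once the checker accepts, conjecture $\beta$ until a word outside $H_\beta$ arrives, and then begin again.

This learner is automatic and conservative. A conjecture which is never withdrawn is correct by soundness. If there were no such conjecture, the checker would eventually be started for the last time, with the final hypothesis of $\mathbf Q$. By completeness it would accept, and this conjecture would never be withdrawn. ∎

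The difficulty is that a checker misses data while it computes, and the text need not repeat them. The next proof places the missed data on loops of the simulated learner.

**Theorem 12.** **AutoIndexEx** $\subseteq$ **ConvAutoEx**.

**Proof.** Let $\mathbf Q$ have hypothesis-size memory with constant $c$, and let $L$ be the language to be checked.

For an index $\beta$ of $L$, let $S_\beta$ be the finite set of states $(\beta,\mu)$ with $|\mu|\le|\beta|+c$. A run of $\mathbf Q$ leaves $S_\beta$ only by changing its hypothesis. Two words are *$\beta$-equivalent* iff, from each state in $S_\beta$, they both lead out of $S_\beta$ or both lead to the same state. There are finitely many equivalence classes. By Fact 1, the classes for all $\beta$ form one automatic family.

A word of $L$ is *$\beta$-common* iff its class has infinitely many members in $L$, and *$\beta$-rare* otherwise. The $\beta$-rare words form a finite set, which can be computed. A *$\beta$-loop* is a segment of a run which

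- reads only data from $L\cup\{\Box\}$;
- stays in $S_\beta$ and ends in the state in which it began;
- reads a $\beta$-equivalent of every $\beta$-common word.

Any finite set of $\beta$-common words can be inserted at a $\beta$-loop without changing the later states. For each such word, insert a copy of the loop in which it replaces an equivalent word.

*The checker.* It builds a tree of states. First it takes snapshots of $\mathbf Q$ and, by dovetailing, searches for a snapshot $q$ and a sequence $\sigma_0\in\mathrm{seq}(L)$ such that

- $\mathbf Q(\sigma_0)=q$, and the hypothesis $\beta_0$ of $q$ is an index of $L$;
- $\sigma_0$ contains all $\beta_0$-rare words, and its run contains a $\beta_0$-loop.

This $q$ is the root. A node $p$ with hypothesis $\beta$ is processed as follows.

1. Wait for one word from each $\beta$-class which has infinitely many members in $L$. Let $W$ be the set of words obtained.
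2. For each set $B$ of $\beta$-rare words, decide whether some $\eta\in\mathrm{seq}(B\cup W)$ leads from $p$ out of $S_\beta$. If so, choose such an $\eta$ and carry out step 3.
3. Start a second copy of $\mathbf Q$ in the state $p'$ reached from $p$ on $\eta$, and let it read the incoming data. Take snapshots of this copy. Search for a snapshot $p''$ whose hypothesis $\beta'$ is an index of $L$, together with a sequence $\rho\in\mathrm{seq}(L)$ whose run leads from $p'$ to $p''$ and contains a $\beta'$-loop. Make $p''$ a child of $p$.

The checker accepts when all nodes have been processed.

*Soundness.* Let the target be $L'\ne L$, and suppose all words after the start lie in $L$. Call a state *genuine* iff it equals $\mathbf Q(\sigma)$ for some $\sigma$ with $L'-L\subseteq\mathrm{cnt}(\sigma)\subseteq L'$. The root is genuine.

Let $p=\mathbf Q(\sigma)$ be a genuine node with hypothesis $\beta$. Appending a text for $L'\cap L$ to $\sigma$ gives a text for $L'$. So some sequence in $\mathrm{seq}(L'\cap L)$ leads from $p$ out of $S_\beta$. Up to the first exit, its common words can be replaced by equivalent members of $W$. Hence step 2 succeeds for the set $B$ of rare words in $L'$. As $B\cup W\subseteq L'$, the resulting child is genuine. Every fully processed genuine node thus has a genuine child, and the checker never accepts.

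*Completeness.* Let the target be $L$. On any text for $L$ on which $\mathbf Q$ converges to $\beta$, each class of $\beta$-common words occurs infinitely often. Some state recurs infinitely often, so the run contains a $\beta$-loop. Therefore the root is found. The waits in step 1 also end.

Each node is reached by a sequence $\sigma_0\eta_1\rho_1\cdots\eta_k\rho_k$, formed along its branch. The copy started in step 3 has missed only finitely many words. Each of these is $\beta_0$-rare and occurs in $\sigma_0$, or can be inserted at the loop in $\sigma_0$. So the run of this copy is the tail of a run on a text for $L$, and the search in step 3 succeeds.

Suppose the tree is infinite. By König's lemma it has an infinite branch, which gives a sequence $\sigma_0\eta_1\rho_1\eta_2\rho_2\cdots$. The run on this sequence changes its hypothesis infinitely often. For each $j$, it contains a $\beta_j$-loop belonging to the $j$-th node.

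Enumerate the $\beta_0$-common words without repetition as $x_0,x_1,\dots$. Insert $x_k$ at the $j$-th loop, where $j\le k$ is largest such that $x_k$ is $\beta_j$-common. If $x_k$ is inserted at the $j$-th loop, then $k=j$ or $x_k$ is $\beta_{j+1}$-rare. So each loop receives only finitely many words. The result is a text for $L$ on which $\mathbf Q$ diverges, a contradiction. Hence the tree is finite and the checker accepts. ∎

The next results allow $\mathbf Q$ to have unrestricted memory. A language $K$ is in the *closure* of a class iff, for every finite set of words, some member of the class agrees with $K$ on that set. This is closure in the product topology, in which the space of all languages is compact.

**Proposition 13.** *If the closure of an automatic class is countable, then it is an automatic class.*

**Proof.** Fix a deterministic automaton for the relation $x\in L_\alpha$. Pad each index $\alpha$ to an infinite word. Label each position by the set of states from which the automaton accepts the remainder of $\alpha$ convolved with the empty word. The labelled indices form an $\omega$-regular set, and so does their topological closure $\Xi$.

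A finite automaton decides $x\in L_\alpha$ from $x$ and the first $|x|+1$ labelled symbols. The same rule assigns a language $K_\xi$ to each $\xi\in\Xi$. This assignment is continuous and $\Xi$ is compact, so its range is the closure of the class.

The equivalence $K_\xi=K_{\xi'}$ is $\omega$-regular and has countably many classes. Kaiser, Rubin and Bárány [12] showed that such an equivalence has an $\omega$-regular set containing exactly one member of each class. A countable $\omega$-regular set is a finite union of sets $U_i\{v_i\}^\omega$ with $U_i$ regular. The pairs $(i,u)$ with $u\in U_i$ now give an automatic indexing. ∎

**Theorem 14.** *Suppose that the automatic learner $\mathbf Q$ learns the automatic class $\mathcal L$. Then $\mathcal L\in$ **ConvAutoEx** under each of the following assumptions:*

*(a) all members of $\mathcal L$ are finite;*

*(b) the closure of $\mathcal L$ is countable;*

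*(c) $\mathbf Q$ is set-driven;*

*(d) $\mathbf Q$ is consistent.*

**Proof.** Let a snapshot consist of the state $q$, the number $t$ of data read and the length $n$ of the longest word seen. Both numbers can be maintained in unary. Let $L$ be the language to be checked.

Call $L'\in\mathcal L-\{L\}$ a *rival* at $(q,t,n)$ iff some sequence $\sigma'$ of $t$ data of length at most $n$ satisfies
$$\mathbf Q(\sigma')=q,\qquad L'-L\subseteq\mathrm{cnt}(\sigma')\subseteq L'.$$
Such a $\sigma'$, followed by a text for $L'\cap L$, is a text for $L'$.

The checker works in rounds and takes a new snapshot in each. In case (b), it also goes through the members $K$ of the closure, one per round, using Proposition 13. If $L-K$ is infinite, it waits for a word outside $K$ and stores it. It accepts when no language is a rival at all snapshots taken so far and contains all stored words. There are only finitely many candidates for each $\sigma'$, so this test is decidable by Fact 1.

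Suppose the target differs from $L$ and all words after the start lie in $L$. Then the target is a rival at every snapshot and contains the stored words. Thus the checker is sound. For completeness, let $T$ be a text for $L$.

(a) and (b). We first show that every $K$ in the closure of the rivals at time $t$ satisfies
$$L-K\not\subseteq\mathrm{cnt}(T[t]).\tag{2}$$
Otherwise Fact 5 applies to $\sigma=T[t]$ and $X=L\cap K$, and gives a sequence $\tau$. Choose a rival $L'$, with its sequence $\sigma'$, which agrees with $K$ on the finite set $\mathrm{cnt}(\tau)\cup(L-K)$. Then $\mathrm{cnt}(\tau)\subseteq L'$ and $L'\cap L\subseteq X$. On $\sigma'\tau$ followed by a text for $L'\cap L$, the learner converges to an index of $L$. This is a text for $L'$, a contradiction.

Now suppose the checker never accepts. All its waits end, so the languages surviving its tests form a decreasing sequence of non-empty classes. By compactness, some $K$ lies in the closure of each of them. This $K$ contains every stored word. By (2), applied at arbitrarily late times, $L-K$ is infinite. In case (a) this is impossible. In case (b) the checker has stored a word outside $K$, again a contradiction.

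(c) Take a snapshot after a locking set for $L$ has occurred. From this state, $\mathbf Q$ conjectures $L$ on every continuation in $\mathrm{seq}(L)$. It would fail to learn a rival, so there is none.

(d) By [1], there is a finite $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subset L$. Take a snapshot at a time $t$ with $D\subseteq\mathrm{cnt}(T[t])$, and suppose that $L'$ is a rival with sequence $\sigma'$. Consistency gives $\mathrm{cnt}(\sigma')\subseteq L$, so $L'\subset L$. For some $\tau\in\mathrm{seq}(L')$, the learner conjectures $L'$ on $\sigma'\tau$, and hence also on $T[t]\tau$. Consistency now gives $D\subseteq L'$, a contradiction. ∎

Case (b) covers, for example, all classes in which each word belongs to only finitely many languages. The closure of such a class adds at most $\emptyset$.

The checkers above use unrestricted memory. For finite languages this can be avoided.

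**Theorem 15.** *Every class of finite languages in **AutoWordEx** is in **ConvAutoWordEx**.*

**Proof.** Let $\mathbf Q$ have word-size memory. The checker repeatedly takes a snapshot $(q,n)$, where $n$ is the length of the longest word seen, and discards the previous one.

It first tests whether all words of the checked language $L$ have length at most $n$. It then considers each $L'\in\mathcal L-\{L\}$ whose words have length at most $n$. Starting from $q$, it runs $\mathbf Q$ on a list of $L'\cap L$, and then on pauses until the run is on a cycle. The test fails if the hypothesis reached is an index of $L'$. The checker accepts if all tests for one snapshot succeed.

Suppose the target is $L'\ne L$ and all words after the start lie in $L$. If the first test succeeds, $L'$ is among the languages considered. Its simulation is a run on a text for $L'$, so that test fails. If the target is $L$ and all of $L$ has been seen, every simulation is a run on a text for $L$, and all tests succeed.

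By the pumping lemma, each relevant $L'$ has an index of length $n+O(1)$. The simulated states also have length $n+O(1)$, so $2^{O(n+1)}$ pauses suffice to reach the cycle. The checker thus runs in linear space. Over a larger alphabet it needs $n+O(1)$ cells, and the learner of Proposition 11 has word-size memory. ∎

## 6. Conclusion

Set-drivenness and conservativeness cost nothing when recursive learners learn automatic classes. For automatic learners they behave very differently from each other, as the following summary shows.

**Corollary 16.** *(a) On automatic classes of finite languages,*
$$\mathbf{SdAutoEx}\subset\mathbf{ConvAutoItEx}\subset\mathbf{AutoItEx}\subseteq\mathbf{ConvAutoEx}=\mathbf{AutoEx}.$$

*(b) On all automatic classes,*
$$\mathbf{SdAutoIndexEx}\subset\mathbf{ConvAutoItEx}\subset\mathbf{AutoItEx}\subseteq\mathbf{AutoIndexEx}\subset\mathbf{ConvAutoEx}.$$
*Furthermore, **SdAutoEx** is properly contained in **ConvAutoEx** and is incomparable with **AutoItEx**.*

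**Proof.** The non-trivial inclusions are Theorems 8, 12 and 14. The separations follow from Theorems 7 and 10 and the class mentioned after Theorem 8. ∎

This settles the question of [10] for set-drivenness. For conservativeness, it settles the iterative case and the case of finite languages. One case remains.

**Open Problem 17.** *Is **ConvAutoEx** = **AutoEx**?*

By Theorems 12 and 14, a counterexample must contain an infinite language and have uncountable closure. None of its automatic learners can be set-driven, be consistent or have hypothesis-size memory.
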